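# Linear-Size Feasible Design Sets for Robust Arc Sizing in Tree-Shaped Potential Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible design set is a finite set of scenarios such that every arc sizing that can transport these scenarios can transport all balanced scenarios within given node capacities. For tree-shaped potential networks, Robinius et al. (2019) construct such a set with one scenario per pair of an entry and an exit, under two assumptions on the potential bounds. We replace their quadratic bound by a sharp linear one. For arbitrary potential bounds, two scenarios per leaf suffice, and hence at most $2|V|-2$ on a tree with node set $V$. Under their assumptions, we determine the exact worst case for every number of entries and exits. It equals $2m+n$ if these numbers are $m\ge n\ge4$. The sets can be computed with $O(|V|^2)$ arithmetic operations. For design sets that depend only on the tree and the capacities, we also determine the minimum size in every instance up to an absolute constant factor, and we attain this guarantee in polynomial time.

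*Key words and phrases.* Discrete arc sizing, Potential networks, Robust optimization, Scenario generation, Separating systems.

## 1. Introduction

In gas, hydrogen, and water networks, the flow through a pipe is tied to the potential difference between its ends, and this relation depends on the diameter. A planner has to choose the diameters before the loads are known. If every node may supply or withdraw any amount within its capacities, the potential bounds must hold for a continuum of balanced scenarios. We ask how many of these scenarios are needed to represent all of them when the network is a tree.

The starting point is Theorem 3.11 of Robinius et al. (2019). Let $V_+$ be the set of entries and $V_-$ the set of exits, with storages belonging to both. Suppose that all upper potential bounds agree and that no lower bound at an exit is smaller than one at a non-exit. Then at most $|V_+||V_-|$ scenarios certify robust feasibility for all sizings at once. This *feasible design set* is computed in $O(|V|^4)$ time and turns the sizing problem into a finite mixed-integer linear program.

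Closely related work concerns bookings in the European gas market. Labbé, Plein, and Schmidt (2020) allow arbitrary potential bounds, characterize robust feasibility by the maximum potential difference of each node pair, and compute these maxima on trees by dynamic programming. This again provides one scenario per pair. Deciding robust feasibility remains polynomial on a passive cycle (Labbé et al. 2021) and is coNP-hard in general (Thürauf 2022). Thürauf, Grübel, and Schmidt (2024) treat general networks and uncertainty sets with worst-case scenarios that depend on the current design. They show by example that the number of scenarios needed can grow with the number of exits and depends on the entry capacity. Two scenarios suffice in the different model of Vuffray et al. (2015), where supplies are not limited. To our knowledge, no subquadratic bound for feasible design sets on general trees has been published.

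We prove three results, all for trees and for scenario sets given by node-wise intervals and the balance equation.

1. **A linear bound (Theorem 3.3).** For arbitrary potential bounds and arbitrary intervals, $2|L|\le2|V|-2$ scenarios suffice, where $L$ is the set of leaves. Under the assumptions of Robinius et al., let $m$ be the larger and $n$ the smaller of $|V_+|$ and $|V_-|$. Then
$$
f(m,n):=\begin{cases}2m+2,&\text{if } n=3<m,\\ \min\{mn,\,2m+n\},&\text{otherwise,}\end{cases}\tag{1}
$$
scenarios suffice. Both sets can be computed with $O(|V|^2)$ arithmetic operations.

2. **A bound for each instance (Theorem 4.4).** Consider design sets that depend only on the tree and the capacities, as those of Robinius et al. do. Their minimum size lies between $\kappa$ and $210\kappa$ for an explicit parameter $\kappa$, and a set of size at most $210\kappa$ can be computed in polynomial time. Under the assumptions of Robinius et al., approximation within a factor below $3/2$ is NP-hard.

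3. **Sharpness (Theorem 5.2).** The bound $f(m,n)$ is attained for all $m\ge n\ge1$, and $2|V|-2$ is attained for all $|V|\ge4$. This holds even for uniform potential bounds, a quadratic pressure loss, and design sets that may depend on all data except the costs. In particular, the product bound is optimal exactly if $n\le2$ or $m=n=3$.

The shape of a worst-case scenario for a single path is due to Robinius et al. What we add is an analysis of which paths can share a scenario. For the second result, this leads to a weighted version of completely separating systems (Dickson 1969) on a tree. We use the coding view of separating systems with small sets due to Katona (1966) and Wegener (1979), and a merging rule in the style of Huffman (1952).

Section 2 reduces feasible design sets to a covering problem. Section 3 proves the linear bound, and Section 4 contains the approximation algorithm. Section 5 constructs the worst-case instances, and Section 6 concludes.

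## 2. Modeling and Basic Results

### 2.1. Potential Networks

Let $G=(V,A)$ be an oriented tree with $|V|\ge3$ and leaf set $L$. Every arc $a$ has a finite set $\mathcal D_a$ of sizes. For each size $d_a$, it has a continuous, strictly increasing, and odd potential function $\psi_a(d_a,\cdot)$. Every node has potential bounds $0\le\underline\pi_v\le\bar\pi_v$ and capacities $\underline b_v\le\bar b_v$. We write $b(U):=\sum_{v\in U}b_v$, and likewise for other vectors. The scenario set is
$$
B:=\{b\in\mathbb R^V: b(V)=0,\ \underline b\le b\le\bar b\}.
$$
We put $S:=\bar b(V)$ and $D:=-\underline b(V)$. We assume $S,D>0$, since otherwise $|B|\le1$.

A sizing $d\in\prod_a\mathcal D_a$ is *feasible for* $b$ if there are flows $q$ with net outflow $b_v$ at every node $v$ and potentials $\underline\pi\le\pi\le\bar\pi$ with $\pi_u-\pi_v=\psi_a(d_a,q_a)$ on every arc $a=(u,v)$.

**Definition 2.1.** A finite nonempty set $B^*\subseteq B$ is a *feasible design set* if every sizing that is feasible for all $b\in B^*$ is feasible for all $b\in B$.

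This is the property established in the proof of Theorem 3.10 of Robinius et al. (2019). It holds if and only if, for all arc costs, every optimal sizing for $B^*$ is optimal for $B$. Their hypotheses are as follows, and we use them only where stated.

**Assumption A.** We have $\underline b\le0\le\bar b$, and we set $V_+:=\{v:\bar b_v>0\}$ and $V_-:=\{v:\underline b_v<0\}$. All upper potential bounds are equal, and $\underline\pi_u\le\underline\pi_v$ for all $u\notin V_-$ and $v\in V_-$.

Let $u,v\in V$. For an arc $a$ on the undirected path $P(u,v)$, let $U_a$ be the node set of the component of $G-a$ that contains $u$. We call these nested sets the *cuts* of $(u,v)$. The flow leaving $U_a$ equals $b(U_a)$. Hence the potentials are determined up to a common shift by
$$
\pi_u-\pi_v=\Delta_{u,v}(d,b):=\sum_{a\in P(u,v)}\psi_a\bigl(d_a,b(U_a)\bigr).\tag{2}
$$
The following facts are known; see Labbé, Plein, and Schmidt (2020) and Robinius et al. (2019).

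**Lemma 2.2.** *(a) A sizing $d$ is feasible for $b$ if and only if $\Delta_{u,v}(d,b)\le\bar\pi_u-\underline\pi_v$ for all $u,v\in V$.*

*(b) If $b\ne0$, the largest potential is attained at a node with $b_u>0$ and the smallest at a node with $b_v<0$.*

*Proof.* Let $\pi$ satisfy (2). An admissible shift exists if and only if $\max_v(\underline\pi_v-\pi_v)\le\min_u(\bar\pi_u-\pi_u)$, which gives (a). If $b\neq0$, then $\pi$ is not constant, so some maximizer has a neighbor of smaller potential. This maximizer has positive net outflow. The argument for the minimum is symmetric. □

### 2.2. Covers

Let $w:=\bar b-\underline b$ be the vector of node *weights*, so that $w(V)=S+D$. We identify a scenario $b$ with $x:=b-\underline b$. The scenarios are then the vectors with $0\le x\le w$ and $x(V)=D$. In a given scenario, a set $U\subseteq V$ is *full* if $x=w$ on $U$ and *empty* if $x=0$ on $U$. It is *tight* if $b(U)$ takes its maximum over $B$. We reserve the word "empty" for this meaning and write $\emptyset$ for the set without elements.

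**Lemma 2.3.** *(a) Let $F,E\subseteq V$ be disjoint with $w(F)\le D$ and $w(E)\le S$. A scenario in which $F$ is full and $E$ is empty can be computed with $O(|V|)$ operations.*

*(b) If $U$ is full or $V\setminus U$ is empty, then $U$ is tight. Conversely, let $U$ be tight. Then $U$ is full if $w(U)\le D$, and $V\setminus U$ is empty if $w(U)\ge D$.*

*Proof.* We have $w(F)\le D\le w(V\setminus E)$. Fill $F$, and then fill further nodes outside $E$ until $x(V)=D$. This proves (a). Every scenario satisfies $x(U)\le\min\{w(U),D\}$. By (a), applied to $(U,\emptyset)$ or $(\emptyset,V\setminus U)$, this bound is attained, and (b) follows. □

**Definition 2.4.** A scenario *covers* $(u,v)$ if all cuts of $(u,v)$ are tight. We denote the set of these scenarios by $C_{u,v}$. For $\emptyset\ne X,Y\subseteq V$, an *$(X,Y)$-cover* is a finite subset of $B$ that meets $C_{u,v}$ for all $u\in X$ and $v\in Y$. Its minimum size is $\tau(X,Y)$.

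Filling the nodes in an order in which every cut is an initial segment shows that $C_{u,v}\ne\emptyset$. By (2) and strict monotonicity,
$$
C_{u,v}=\operatorname*{argmax}_{b\in B}\Delta_{u,v}(d,b)\quad\text{for every sizing }d.\tag{3}
$$

Fix the tree and the capacities. We call $B^*$ *universal* if it is a feasible design set for all choices of arc sizes, potential functions, and potential bounds. If $\underline b\le0\le\bar b$, we call it *A-universal* if this holds for all choices that satisfy Assumption A.

**Lemma 2.5.** *A set is universal if and only if it is an $(L,L)$-cover. If $\underline b\le0\le\bar b$, it is A-universal if and only if it is a $(V_+,V_-)$-cover.*

*Proof.* Every path extends to a path between leaves, so an $(L,L)$-cover is a $(V,V)$-cover. It is universal by (3) and Lemma 2.2(a).

Under Assumption A, suppose that $d$ is infeasible for $b$. Then $b\ne0$. By Lemma 2.2(b), the largest potential is attained at some $u\in V_+$. Shift it to the common upper bound. Some node $v$ then violates its lower bound. If $v\notin V_-$, an exit of smallest potential also violates its lower bound, so we may take $v\in V_-$. Thus $\Delta_{u,v}(d,b)>\bar\pi_u-\underline\pi_v$. By (3), $d$ is infeasible for every scenario in $C_{u,v}$. Hence $(V_+,V_-)$-covers are A-universal.

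Conversely, let $B^*\neq\emptyset$ be finite and disjoint from $C_{u,v}$. Fix a sizing and put $\theta:=\max_{b\in B^*}\Delta_{u,v}(d,b)$. For large $K$, set $\bar\pi_u=K+\theta$ and $\underline\pi_v=K$. Set all other lower bounds to $0$ and all other upper bounds to $2K$. The sizing is feasible for $B^*$ but, by (3), not for $B$. So $B^*$ is not universal.

Suppose in addition that $\underline b\le0\le\bar b$, $u\in V_+$, and $v\in V_-$. Use the potential function $q\mapsto q$ on $P(u,v)$ and $q\mapsto\varepsilon q$ elsewhere. For $\varepsilon=0$, each $\Delta_{z,v}$ is the sum of $b(U_a)$ over a final segment of $P(u,v)$. Each $b(U_a)$ has a positive maximum over $B$, and no scenario of $B^*$ attains all these maxima. Therefore
$$
\theta':=\max_{z\in V,\ b\in B^*}\Delta_{z,v}<\max_{b\in B}\Delta_{u,v}.
$$
This remains true for small $\varepsilon>0$. Take a large common upper bound $K$, set $\underline\pi_v=K-\theta'$, and set all other lower bounds to $0$. Assumption A holds, and the sizing is feasible for $B^*$ but not for $B$. □

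Replacing $B$ by $-B$ exchanges $S$ and $D$ and turns $(X,Y)$-covers into $(Y,X)$-covers. When constructing covers, we may therefore assume $D\le S$.

## 3. Existence of a Feasible Design Set of Linear Size

Let $D\le S$. We root the tree at a weighted centroid $r$, i.e., a node such that every component of $G-r$ has weight at most $w(V)/2\le S$. Every node counts as its own ancestor and descendant, and $T_c$ is the set of descendants of $c$. A node $c\ne r$ is *light* if $w(T_c)\le D$. All other nodes, including $r$, are *heavy*. Descendants of light nodes are light, so the heavy nodes form a subtree.

For $u\ne v$, the *pivot* of $(u,v)$ is the first node $z$ on the path from $u$ to $r$ that is heavy or an ancestor of $v$. It lies on $P(u,v)$ and plays the role of the node computed by Algorithm 1 of Robinius et al. (2019). Let $F$ and $E$ be the node sets of the components of $G-z$ that contain $u$ and $v$, respectively. We put $F=\emptyset$ if $u=z$ and $E=\emptyset$ if $v=z$. We call $(F,E)$ the *requirement* of $(u,v)$.

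**Lemma 3.1.** *The set $F$ is $\emptyset$ or $T_c$ for a light child $c$ of $z$. The set $E$ is $\emptyset$, or $T_{c'}$ for a child $c'$ of $z$, or $V\setminus T_z$ with $z\neq r$ heavy. Moreover, $w(F)\le D$ and $w(E)\le S$. A scenario covers $(u,v)$ if and only if $F$ is full and $E$ is empty.*

*Proof.* The nodes that precede $z$ on the path from $u$ to $r$ are light, which gives the claims on $F$. If $v\in T_z$, then $E$ is $\emptyset$ or the subtree of a child of $z$, and $w(E)\le S$ by the choice of $r$. If $v\notin T_z$, then $z\ne r$ is heavy, and $E=V\setminus T_z$ has weight less than $S$.

Every cut $U$ of $(u,v)$ satisfies $U\subseteq F$ or $V\setminus U\subseteq E$. Furthermore, $F$ is a cut if $F\ne\emptyset$, and $V\setminus E$ is a cut if $E\ne\emptyset$. The last claim thus follows from Lemma 2.3(b). □

By Lemma 2.3(a), one scenario per distinct requirement gives a cover. A node of high degree can be the pivot of quadratically many requirements, so we split such nodes before counting.

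**Lemma 3.2.** *Let $D\le S$. Then*
$$
\tau(X,Y)\le\min\{|X||Y|,\ |X\cup Y|+|X|\}.
$$
*If $|Y|=3<|X|$, then also $\tau(X,Y)\le2|X|+2$. A cover within these bounds can be computed with $O(|V|)$ operations per generated scenario.*

*Proof.* If $|X\cup Y|=1$, any single scenario is a cover. Otherwise, we modify the tree in three steps.

1. Attach to each node of $X\cup Y$ a new leaf with both capacities zero. This leaf replaces the node in $X$ and in $Y$, as applicable.
2. While there is a leaf outside $X\cup Y$, merge it with its neighbor and add their capacities.
3. While there is a node of degree greater than three, split it into two adjacent nodes of degree at least three. One keeps the capacities and the other receives zero capacities.

A scenario of the new tree gives a scenario of the old tree if we drop the new nodes and distribute each merged load within the original capacities. Every cut of an old pair in $X\times Y$ corresponds to a cut of the new pair with the same values of $w$ and $x$, and $D$ is unchanged. Hence covers of the new tree give covers of the old one.

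We may thus assume that all degrees are at most three, that the leaves are exactly the nodes of $X\cup Y$, and that they have weight zero. Root this tree at a centroid. The root is not a leaf and all leaves are light. Consequently, $F,E\ne\emptyset$ in every requirement of a pair in $X\times Y$. There are at most $|X||Y|$ such requirements.

Let $c_1,\dots,c_s$ be the light nodes with a heavy parent. Let $T_{c_i}$ contain $k_i$ leaves, of which $p_i$ lie in $X$. In every requirement, $F$ is contained in exactly one $T_{c_i}$, and this index has $p_i\ge1$. We count the requirements for such an index.

- At most two have $F=T_{c_i}$, because the parent of $c_i$ has at most two other neighbors.
- The others have a light pivot $z\in T_{c_i}$. By Lemma 3.1, $F$ and $E$ are the subtrees of the two children of $z$. Exactly $k_i-1$ nodes of $T_{c_i}$ have two children. Such a node is the pivot of two requirements only if both child subtrees meet $X$, which is the case for exactly $p_i-1$ nodes.

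This gives at most $2+(k_i-1)+(p_i-1)=k_i+p_i$ requirements. Summing over $i$ yields at most $|X\cup Y|+|X|$.

Now let $|Y|=3<|X|$, and suppose that there are $2|X|+3$ requirements. Then all estimates above are equalities, and $p_i\ge1$ for all $i$. In particular, the parent $z$ of each $c_i$ has degree three, and both components of $G-z$ other than $T_{c_i}$ meet $Y$.

If the subtree of heavy nodes has at least two nodes, it has two leaves. Neither is a leaf of $G$, so each has a light child and hence exactly two. The four subtrees of these children are disjoint and all meet $Y$, a contradiction. Otherwise, $r$ is the only heavy node. Then $s=3$ and each $T_{c_i}$ contains exactly one node of $Y$. Since $|X|\ge4$, some $p_i$ is at least two. By equality, a node of $T_{c_i}$ is the pivot of two requirements. This needs two nodes of $Y$ in $T_{c_i}$, again a contradiction.

The modified tree has $O(|V|)$ nodes. This tree, its centroid, and the weights and numbers of nodes of $X$ and $Y$ in all subtrees are found in linear time. The requirements with a given pivot can then be listed in constant time, and Lemma 2.3(a) produces the scenarios. □

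**Theorem 3.3.** *Let $G$ be a tree-shaped potential network with $|V|\ge3$.*

*(a) For arbitrary potential bounds, there is a feasible design set with at most $2|L|\le2|V|-2$ elements.*

*(b) Under Assumption A, let $m=\max\{|V_+|,|V_-|\}$ and $n=\min\{|V_+|,|V_-|\}$. There is a feasible design set with at most $\min\{f(m,n),\ |V_+\cup V_-|+m\}$ elements.*

*Both sets depend only on the tree and the capacities and can be computed with $O(|V|^2)$ arithmetic operations.*

*Proof.* By Lemma 2.5, it suffices to construct an $(L,L)$-cover and a $(V_+,V_-)$-cover. After replacing $B$ by $-B$ if necessary, Lemma 3.2 applies. It gives (a) and the bounds $mn$ and $|V_+\cup V_-|+m\le2m+n$. Let $n=3<m$. If $|X|=m$, the lemma gives $2m+2$. If $|X|=3$, it gives $m+6\le2m+2$. □

The mixed-integer model of Robinius et al. has $O(|V|)$ constraints and continuous variables per scenario. Theorem 3.3 thus lowers the bound on their total number from $O(|V|^3)$ to $O(|V|^2)$.

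## 4. A Combinatorial Constant-Factor Approximation Algorithm

In a particular instance, one scenario may satisfy many requirements. We now determine $\tau(X,Y)$ up to a constant factor for all trees, capacities, and sets $X,Y$.

Let $D\le S$. We start from the original tree and repeatedly merge a leaf of weight zero with its neighbor, which inherits its membership in $X$ and $Y$. Both sides of the arc at such a leaf are always tight, so the covers do not change. We root the resulting tree as in Section 3. Now $w(T_c)>0$ for all $c$, so no subtree is both full and empty.

By Lemma 3.1, the requirements of the pairs in $X\times Y$ are of three kinds.

- *Outer* requirements are those with $E=V\setminus T_z$ for a heavy pivot $z\ne r$.
- *Inner* requirements are the pairs $(T_c,T_{c'})$ in which $c$ is light, $c'$ is a sibling of $c$, $T_c$ meets $X$, and $T_{c'}$ meets $Y$. Every such pair occurs. We call their pivots *junctions*.
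- *One-sided* requirements have the form $(T_c,\emptyset)$ or $(\emptyset,T_{c'})$.

We discard an outer requirement $(\emptyset,V\setminus T_z)$ if a proper descendant of $z$ is the pivot of an outer requirement. It is implied by any outer requirement at a lowest such descendant.

We use the following quantities:

- $t$ is the number of pivots of the remaining outer requirements;
- $\eta$ is the largest number of junctions on a path from the root to a leaf;
- $W_0$ is the weight of the union of the sets $F$ over all requirements;
- $W_1:=\sum_{c\in J}w(T_c)$, where $J$ consists of the nodes $c$ with an inner requirement $(T_c,T_{c'})$.

A node is *mixed* if it is light and its subtree meets both $X$ and $Y$. Let $M\subseteq J$ be the set of mixed nodes that have a mixed sibling. For $c\in M$, let $\omega_c$ be the total weight of the nodes whose lowest ancestor in $M$ is $c$. Number the nodes of $M$ so that $\omega_{c_1}\ge\omega_{c_2}\ge\cdots$. List the subsets of $\{1,\dots,N\}$ other than $\emptyset$ by nondecreasing cardinality, and let $\alpha_N(i)$ be the cardinality of the $i$th one. We define $\kappa$ as the least positive integer $N$ with
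$$
N\ge\max\{t,\eta\},\qquad 2^N>|M|,\qquad ND\ge\max\Bigl\{W_0,\ W_1,\ \sum_{i=1}^{|M|}\omega_{c_i}\alpha_N(i)\Bigr\}.\tag{4}
$$

**Lemma 4.1.** *We have $\kappa\le\tau(X,Y)$.*

*Proof.* Let $b^1,\dots,b^N$ be a cover. We verify (4).

*The bound on $t$.* Suppose that one scenario satisfies remaining outer requirements with pivots $z\ne z'$. If $T_z$ and $T_{z'}$ are disjoint, then $V$ is empty, contrary to $D>0$. If $z'$ is a proper descendant of $z$, the requirement at $z$ has $F=T_c$ for a light child $c$ of $z$. As $z'$ is heavy, $T_c\subseteq V\setminus T_{z'}$. So $T_c$ is both full and empty, which is impossible. Hence $t\le N$.

*The bound on $\eta$.* Call a set uniform if it is full or empty. Let $z_1,\dots,z_\eta$ be junctions on a path from the root, listed from top to bottom. Take an inner requirement $(T_c,T_{c'})$ at $z_i$. If $i<\eta$ and $z_{i+1}\notin T_c$, we may choose $c'$ with $z_{i+1}\in T_{c'}$, because $T_{z_{i+1}}$ meets $Y$. In a scenario satisfying this requirement, $T_{z_i}$ is not uniform, whereas $T_{z_j}$ is uniform for all $j>i$. These $\eta$ scenarios are distinct.

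*The bounds on $W_0$ and $W_1$.* In each scenario, the full nodes have total weight at most $D$. This gives $W_0\le ND$. For each $c\in J$, there is a scenario in which $T_c$ is full but the subtree of the parent of $c$ is not. Within one scenario, such subtrees $T_c$ are pairwise disjoint. This gives $W_1\le ND$.

*The bounds involving $M$.* For $c\in M$, let $\Phi(c):=\{j:T_c\text{ is full in }b^j\}$. Since $M\subseteq J$, we have $\Phi(c)\neq\emptyset$. We claim that these sets are distinct. If $c'$ is a proper ancestor of $c$, the scenario used for $W_1$ belongs to $\Phi(c)\setminus\Phi(c')$. If $T_c$ and $T_{c'}$ are disjoint, choose $u\in X\cap T_c$ and $v\in Y\cap T_{c'}$. Both $T_c$ and $V\setminus T_{c'}$ are cuts of $(u,v)$. By Lemma 2.3(b), a scenario covering $(u,v)$ has $T_c$ full and $T_{c'}$ empty. This proves the claim, and $|M|<2^N$ follows.

The values $\omega_c$ are the weights of pairwise disjoint sets, each contained in the corresponding $T_c$. Hence $\sum_{c\in M}\omega_c|\Phi(c)|\le ND$. Since the sets $\Phi(c)$ are distinct, the left-hand side is at least $\sum_i\omega_{c_i}\alpha_N(i)$ by the rearrangement inequality. □

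For the upper bound, we first ignore the balance equation. A *pattern* is a pair $(\mathcal F,\mathcal E)$ of disjoint sets of non-root nodes such that all their subtrees are pairwise disjoint and the nodes in $\mathcal F$ are light. Its *volume* is $\sum_{c\in\mathcal F}w(T_c)$. It *serves* a requirement $(F,E)$ if $F$ is $\emptyset$ or lies in some $T_c$ with $c\in\mathcal F$, and $E$ is $\emptyset$ or lies in some $T_{c'}$ with $c'\in\mathcal E$.

**Lemma 4.2.** *All requirements served by a pattern of volume $W$ can be satisfied with at most $3(1+2W/D)$ scenarios. All outer requirements can be satisfied with at most $t+2W_0/D$ scenarios.*

*Proof.* We use the usual bin packing estimate. Given items of weight at most $C$ and total weight $Z$, merge groups as long as two of them together weigh at most $C$. In the end, there is one group or there are fewer than $2Z/C$ groups. If there are no items, we use the single group $\emptyset$.

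Pack the subtrees of $\mathcal F$ with $C=D$ and those of $\mathcal E$ with $C=S$. Since $w(V)\le2S$, the second packing has at most three groups. Apply Lemma 2.3(a) to each pair of groups, one from each packing.

For each of the $t$ outer pivots $z$, pack its sets $F$ with $C=D$. Apply Lemma 2.3(a) to each group together with $E=V\setminus T_z$. These sets $F$ are subtrees of light nodes with heavy parents. They are thus pairwise disjoint and have total weight at most $W_0$ over all pivots. □

The main task is to serve the requirements between siblings in $M$. We call the set of all children in $M$ of one node a *family*, provided there is such a child. Give $c_i$ the value $\mu(c_i):=1/(i(i+1))$. The *mass* of a set of siblings is the sum of $\mu$ over all nodes of $M$ in their subtrees. Every mass is less than one. Put
$$
N:=\kappa,\qquad g_k:=\bigl\lceil4\sqrt{N/k}\,\bigr\rceil\quad(k\ge1).
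$$

> **Algorithm 1: SeparateSiblings**
>
> The initial *blocks* are the families whose members have no proper ancestor in $M$. In round $k=1,2,\dots$, as long as there are blocks, do the following.
>
> 1. Split each block into singleton *parts*. While a block has at least $2g_k$ parts, merge two of its parts of least mass. Number the parts within each block.
> 2. For $j=1,\dots,2g_k-1$, output the pattern in which $\mathcal F$ is the union of the $j$th parts of all blocks and $\mathcal E$ is the union of all other parts.
> 3. Every part with at least two members becomes a block of the next round. Every singleton part $\{c\}$ is replaced by the families, if any, whose members have $c$ as their lowest proper ancestor in $M$.

In each round, no member of a block is a proper ancestor of a member of any block. Thus Step 2 does produce patterns.

**Lemma 4.3.** *Algorithm 1 stops after at most $5N$ rounds. It outputs at most $41N$ patterns of total volume at most $10ND$. They serve $(T_c,T_{c'})$ for all distinct siblings $c,c'\in M$.*

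*Proof.* Call $c\in M$ active in a round if one of its ancestors belongs to a block. It is active from the first round until the round in which $\{c\}$ is a part after Step 1. Let $\delta_c$ be the number of ancestors of $c$ in $M$. Their parents are distinct junctions, so $\delta_c\le\eta\le N$. For $c=c_i$, put
$$
a:=\max\{\delta_c,\alpha_N(i)\}\le N.
$$
We claim that $c$ is active in at most $5a$ rounds.

Suppose not, and follow the block that contains an ancestor of $c$. Its mass never increases. The part containing this ancestor is a singleton in at most $\delta_c\le a$ rounds. In any other round $k$, it was formed from the two lightest of at least $2g_k$ parts. Its mass is then at most $1/g_k$ times that of the block. This happens in at least $4a$ of the first $5a$ rounds, and $g_k$ is nonincreasing. Since $16/5>\mathrm e$, we obtain
$$
\mu(c)<g_{5a}^{-4a}\le\Bigl(\frac{16N}{5a}\Bigr)^{-2a}\le\Bigl(\frac{\mathrm eN}{a}\Bigr)^{-2a}.
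$$
On the other hand, $\alpha_N(i)\le a$ implies
$$
i+1\le\sum_{j=0}^a\binom Nj\le\Bigl(\frac{\mathrm eN}{a}\Bigr)^a.
$$
Hence $\mu(c)>(i+1)^{-2}\ge(\mathrm eN/a)^{-2a}$, a contradiction.

There are therefore at most $5N$ rounds, and the number of patterns is at most
$$
\sum_{k=1}^{5N}\bigl(8\sqrt{N/k}+1\bigr)\le(16\sqrt5+5)N<41N.
$$
In one round, the volumes of the patterns add up to the sum of $\omega_c$ over the active nodes. Moreover, $\sum_{c\in M}\omega_c\delta_c=\sum_{c\in M}w(T_c)\le W_1$. By the claim and (4), the total volume is at most
$$
5\sum_i\omega_{c_i}\bigl(\delta_{c_i}+\alpha_N(i)\bigr)\le10ND.
$$
Finally, two siblings in $M$ enter the algorithm in the same block and lie in different parts of a common block in some round. The patterns of this round serve both of their requirements. □

**Theorem 4.4.** *For every tree, all capacities with $S,D>0$, and all $\emptyset\ne X,Y\subseteq V$,*
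$$
\kappa\le\tau(X,Y)\le210\,\kappa.
$$
*For rational capacities, $\kappa$ and a cover of size at most $210\kappa$ can be computed in polynomial time. In particular, a smallest universal design set and, if $\underline b\le0\le\bar b$, a smallest A-universal design set can be approximated within a factor of $210$.*

*Proof.* The lower bound is Lemma 4.1. For the upper bound, let $N=\kappa$. We add two types of patterns to those of Algorithm 1.

First, two patterns serve all one-sided requirements. One has $\mathcal F=\emptyset$ and the children of $r$ as $\mathcal E$. The other has $\mathcal E=\emptyset$, and $\mathcal F$ consists of the roots of the inclusion-maximal sets $F\neq\emptyset$ of all requirements. Their total volume is $W_0$.

Second, let the level of a junction be the number of junctions among its ancestors. Junctions of equal level have disjoint subtrees. For each level, consider the children of its junctions and form two patterns. In one, $\mathcal F$ consists of the mixed children in $J$. In the other, it consists of the non-mixed children in $J$. In both, $\mathcal E$ consists of all children not in $\mathcal F$. These $2\eta$ patterns have total volume $W_1$.

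Let $(T_c,T_{c'})$ be an inner requirement. The pattern of the second type with $c\in\mathcal F$ serves it unless $c'\in\mathcal F$ as well. In that case $c'\in J$ and $T_{c'}$ meets $Y$, so $c'$ is mixed, and hence so is $c$. Thus $c,c'\in M$, and Lemma 4.3 applies.

Altogether, we have at most $41N+2+2N\le45N$ patterns of total volume at most $12ND$. By Lemma 4.2 and (4), all requirements, including the outer ones, are satisfied by at most
$$
3(45N+24N)+3N=210N
$$
scenarios. Since $\kappa\le\tau(X,Y)\le2|V|$ by Lemma 3.2, we find $\kappa$ by testing (4) for $N=1,\dots,2|V|$. The subsequent merging and packing steps are polynomial. The last statement follows from Lemma 2.5. □

**Corollary 4.5.** *If the tree has diameter $h$ and $\lambda:=(S+D)/\min\{S,D\}$, there is a universal design set of size $O(\lambda(h+\log|V|))$.*

*Proof.* Let $D\le S$ and $k:=\max\{h,\lceil\log_2|V|\rceil\}$. There are at most $\lambda$ heavy nodes of each positive depth, so $t\le\lambda h$. Further, $\eta\le h$, $W_0\le\lambda D$, and $W_1\le\lambda hD$. For $N\ge k$, we have $2^N>|M|$ and $\alpha_N(i)\le k$ for $i\le|M|$. Hence $N=\lceil\lambda k\rceil$ satisfies (4). □

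For example, logarithmically many scenarios suffice on complete binary trees if $S$ and $D$ are within a constant factor of each other. Some constant loss in Theorem 4.4 is unavoidable.

**Theorem 4.6.** *It is NP-hard to approximate the minimum size of an A-universal design set within any factor less than $3/2$, even on stars.*

*Proof.* Let the center be an exit of capacity $D$, and let the leaves be entries of capacities $s_1,\dots,s_k\le D$. By Lemma 2.3, the pair of an entry and the center is covered exactly if the entry is full. A set of entries can be full simultaneously exactly if its weight is at most $D$. Thus $\tau(V_+,V_-)$ is the optimal value of a bin packing instance. For $\sum_is_i=2D$, distinguishing two bins from at least three is the NP-complete Partition problem (Garey and Johnson 1979). □

## 5. Worst-Case Instances

We now show that Theorem 3.3 is sharp even if the design set may depend on the arc sizes, the potential functions, and the potential bounds. In this section, we fix
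$$
\underline b\le0\le\bar b,\qquad\underline\pi_v=0,\quad\bar\pi_v=1\quad(v\in V),\qquad\psi_a(d,q)=q|q|/d^5\quad(a\in A).\tag{5}
$$
Assumption A then holds. Put $\Delta^*_{u,v}(d):=\max_{b\in B}\Delta_{u,v}(d,b)$.

**Lemma 5.1.** *Suppose that each pair $(u,v)\in V_+\times V_-$ with $u\ne v$ is, for some $d\in\mathbb R^A_{>0}$, the unique maximizer of $\Delta^*_{\cdot,\cdot}(d)$ over $V_+\times V_-$. Then there are finite sets $\mathcal D_a$ for which every feasible design set has at least $\tau(V_+,V_-)$ elements.*

*Proof.* The finitely many sets $C_{u,v}$ are compact. They therefore have open neighborhoods $O_{u,v}$ in $B$ such that any collection of neighborhoods has a common point only if the corresponding sets $C_{u,v}$ do.

Fix $(u,v)$ and its vector $d$. By Lemma 2.2(a), feasibility for $b$ means $R(b):=\max_{y,z}\Delta_{y,z}(d,b)\le1$. By Lemma 2.2(b), the hypothesis, and (3), all maximizers of $R$ lie in $C_{u,v}$. By compactness, there is $0<\theta<\max_BR$ with $R\le\theta$ outside $O_{u,v}$. Multiplying $d$ by $\theta^{1/5}$ divides $R$ by $\theta$. The resulting sizing is infeasible for some scenario, but only for scenarios in $O_{u,v}$.

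Let the sets $\mathcal D_a$ contain the components of all these sizings. Every feasible design set then meets every $O_{u,v}$. Replace each of its scenarios by a common point of those sets $C_{u,v}$ whose neighborhoods contain it. This gives a $(V_+,V_-)$-cover of no larger size. □

**Theorem 5.2.** *There are tree-shaped instances of the form (5) with the following properties.*

*(a) For every $|V|\ge4$, there is one in which every feasible design set has at least $2|L|=2|V|-2$ elements.*

*(b) For all $m\ge n\ge1$, there is one with $m$ entries, $n$ exits, and no storages in which every feasible design set has at least $f(m,n)$ elements. The same holds with $n$ entries and $m$ exits.*

*Proof.* In all instances, non-leaf nodes have both capacities zero. We write $\rho_a:=d_a^{-5}$.

(a) Take a star with $\ell\ge3$ leaves, each with $\underline b_v=-1$ and $\bar b_v=s:=\ell-5/4$. Then $D=\ell$, and each leaf has weight $\ell-1/4$. By Lemma 2.3(b), covering a pair $(u,v)$ of distinct leaves means that $u$ is full and $v$ is empty. No two leaves are full in the same scenario. If $u$ is full, the remaining amount $1/4$ prevents some other leaf from being empty. Thus every leaf is full in at least two scenarios of a cover, and $\tau(V_+,V_-)\ge2\ell$.

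Indexing the arcs by their leaves, we have $\Delta^*_{y,z}=\rho_ys^2+\rho_z$ for distinct leaves $y,z$. Take $\rho_u=3$, $\rho_v=2$, and $\rho=1$ elsewhere. Since $s>1$, the pair $(u,v)$ is the unique maximizer, and Lemma 5.1 applies.

(b) Under (5), feasibility is invariant under $b\mapsto-b$, so it suffices to treat $m$ entries and $n$ exits. They will be distinct leaves, and every exit has capacity one. Hence $D=n$. Given an entry $u$ and an exit $v$, take $\rho=1$ on the two arcs at $u$ and $v$ and $\rho=\varepsilon$ elsewhere. No other entry-exit path uses both arcs, so $(u,v)$ is the unique maximizer for small $\varepsilon>0$. By Lemma 5.1, it remains to achieve $\tau(V_+,V_-)\ge f(m,n)$.

For $n=1$, take a star whose entries have capacity one. Each entry has to be full in some scenario, and no two are full together. Thus $m$ scenarios are needed.

For $n\ge2$, we use three types of *legs*: a single exit, a single entry of capacity $n-1/4$, and a *fork*. A fork is a node adjacent to one exit and to one entry of capacity $n-5/4$. Given a sequence of $j\ge3$ legs, attach them in order to a path of $j-2$ nodes, so that every path node has degree three. Forks are attached by their middle node. We use the following sequences.

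| Case | Sequence of legs | Number of forks |
|---|---|---|
| $n=2$ | one exit, $m$ entries, one exit | $0$ |
| $m=n=3$ | three forks | $3$ |
| $n=3<m$ | two forks, $m-2$ entries, one exit | $2$ |
| $n\ge4$ | two forks, $m-n$ entries, $n-2$ forks | $n$ |

In each case, there are $m$ entries, $n$ exits, and $f(m,n)-2m$ forks.

Let $K$ be a leg that contains an entry $u$, so that $w(K)=n-1/4$. Deleting its path node leaves two further components $E_1$ and $E_2$. By the choice of the sequence, each $E_i$ contains an exit $v_i$. Hence $w(V\setminus E_i)\ge w(K)+1>D$. By Lemma 2.3(b), a scenario covering $(u,v_i)$ has $K$ full and $E_i$ empty. No scenario covers both $(u,v_1)$ and $(u,v_2)$, since this would give $x(V)=w(K)<D$.

If $K$ is a fork with exit $v_0$, then $n\ge3$ and $w(V\setminus\{v_0\})\ge2n-9/4>D$. A scenario covering $(u,v_0)$ therefore has $u$ full and $v_0$ empty. In this scenario, $K$ is not full, so neither $(u,v_1)$ nor $(u,v_2)$ is covered.

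We have selected two pairs per entry and one more per fork, which gives $f(m,n)$ pairs. Pairs with the same entry need different scenarios, as shown above. Each selected pair forces its entry to be full, and any two entries together weigh more than $n$. Hence pairs with different entries also need different scenarios. □

## 6. Conclusion

On a tree with interval capacities, linearly many scenarios certify robust feasibility for all sizings, without any assumption on the potential bounds. For $|V|\ge4$, the worst case is exactly $2|V|-2$. Under the assumptions of Robinius et al. (2019), it is exactly $f(m,n)$ in terms of the numbers of entries and exits. For design sets that depend only on the tree and the capacities, the parameter $\kappa$ gives the minimum size in every instance up to a constant factor.

We have not optimized the factor $210$, and in practice one would use the smaller of the sets from Sections 3 and 4. The best polynomial-time approximation factor remains open. Our arguments rely on the flows being determined by the scenario alone, and they make no claim about networks with cycles.
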